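# On the Best Possible Accuracy of a Veracity Score for Spatial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A veracity score should tell the good observations of a spatial process from the corrupted ones. We determine how well any score can do this for a planar Matérn field under additive-multiplicative noise. Let $m$ be the number of observations per unit area and $\nu$ the smoothness of the field. The good observations can be identified if and only if their proportion is of larger order than $m^{-\nu/(\nu+2)}$. Throughout this range we find the smallest misclassification probability, including its constant. We attain it without reference data, and show that knowing the status of all other observations would not improve it to first order. At and below the threshold, reference data can matter, and we find their effect on the rate of prediction.

## 1 Introduction

Sensor networks and crowdsourcing produce spatial data in which accurate and corrupted readings are mixed without labels. Chakraborty, Lahiri and Wilson (2020) proposed giving each reading a veracity score (VS), which compares it with a benchmark built from high-quality reference data. Chakraborty and Lahiri (2019) studied the version that has no reference data and uses a local median instead. They proved consistency of the resulting weighted regression estimator under centring conditions on the noise, when more than three quarters of the observations are good.

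These works judge a score by the inference that follows from it. In this paper we ask about the score itself. How often must it be wrong, how few good observations can it work with, and what is lost by having no reference data?

Let $q$ be the proportion of good observations, and put $q^*=m^{-\nu/(\nu+2)}$. Our main result (Theorem 3.1) says that, when $q/q^*\to\infty$, the smallest misclassification probability is asymptotic to
$$\text{constant}\times(1-q)\,(qm)^{-\nu/2}\sqrt{\log(q/q^*)}.$$
We identify the constant and show that it is the same with and without reference data. No symmetry of the noise is needed. When $q/q^*\to0$, no score improves to first order on rejecting everything. At $q\asymp q^*$, reference data can make a strict difference (Theorem 3.2). The same tools give the optimal rate of prediction, which jumps at the threshold if and only if $\nu\ge2$ (Theorem 3.3).

Comparing a reading with its leave-one-out prediction is established practice in meteorology (Lussana et al., 2010). The difficulty, noted by Chakraborty et al. (2020), is that this prediction is itself contaminated. The closest theory we know concerns smooth sets hidden in uniform clutter. Genovese et al. (2012) found minimax estimation rates, up to logarithms, for a fixed proportion of signal. Aamari and Levrard (2018) gave a procedure for removing the clutter. Arias-Castro et al. (2006) found the detection threshold for curves. The exponent in $q^*$ is the analogue of theirs for surfaces, and our benchmark adapts their chains of strips. These works do not determine the optimal classification error.

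Section 2 formulates the problem and defines our score. Section 3 states the conditions and results, Section 4 works out an example, and Section 5 concludes. All proofs are in Appendix A.

## 2 Veracity Score (VS) Methods

Consider the process $Y(s)=x_0(s/\lambda)'\beta+\epsilon(s)$ on $\mathcal D_n=[0,\lambda]^2$, where $\lambda=\lambda_n$ and $\epsilon$ has smoothness $\nu>0$. Put $m=n/\lambda^2$. At sites $s_0,\dots,s_n$ we observe
$$Z_i=\begin{cases}Y(s_i)&\text{if $i$ is good},\\ M_iY(s_i)+A_i&\text{if $i$ is bad}.\end{cases}$$
Each observation is good with probability $q=q_n$. Write $Y_0=Y(s_0)$, and let $g(z\mid y)$ be the density of $My+A$.

### 2.1 Formulation of the scoring problem

We score observation $0$ against the others. Any score with a cut-off defines a set $\mathcal S\subset\mathbb R$ of accepted values, depending on $s_0$ and $(s_i,Z_i)_{i\ge1}$. Its misclassification probability is
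$$q\,\mathbb P(Y_0\notin\mathcal S)+(1-q)\,E\int_{\mathcal S}g(z\mid Y_0)\,dz. \tag{2.1}$$
Let $R_n$ be the infimum of (2.1) over all rules, including those that know the model parameters. Let $R_n^{\rm ref}$ be the infimum when the labels of observations $1,\dots,n$ are also known, so that every other good observation serves as reference data. Rejecting everything shows that $R_n^{\rm ref}\le R_n\le q$.

### 2.2 A benchmark without reference data

Choose $K\ge1$ and $L$ with $1/L$ an even integer, and put $b=KL^\nu$. Cut each unit square of $\mathcal D_n$ into $J=L^{-2}$ cells of side $L$. List them cyclically as $Q_1,\dots,Q_J$, with consecutive cells sharing an edge.

Let $\mathcal P$ be the space of polynomials of degree at most $\lfloor\nu\rfloor$, and $D$ its dimension. Expand a polynomial in the variable $(s-\text{centre of }Q_j)/L$. Let $\mathcal P_j\subset\mathcal P$ consist of those whose coefficients are multiples of $b/D$ and at most $m$ in modulus. Define
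$$S_j(P)=\sum_{i\ge1:\,s_i\in Q_j}k\Big(\frac{Z_i-P(s_i)}b\Big),\qquad k(x)=1_{\{|x|\le1\}}-1_{\{1<|x|\le2\}},$$
$$\gamma_j(P',P)=(D+1)\log\Big(1+b^{-1}\sup_{Q_j}|P-P'|\Big).$$
With $t=q/\{K(q+b)\}$, let $(\hat P_j)$ maximize
$$\sum_j\{tS_j(P_j)-\gamma_j(P_{j-1},P_j)\}$$
over $P_j\in\mathcal P_j$. The benchmark is $\hat Y=\hat P_j$ on $Q_j$. It can be computed by dynamic programming.

Fix $C_0=C_0(\nu)$ with the following property: if $P\in\mathcal P$ has $\sup|P|>C_0-1$ on a square, then $|P|\le2$ on at most a quarter of that square. Such a constant exists by compactness.

### 2.3 The Kriging-VS

Put
$$\ell=(qm)^{-1/2},\qquad \delta=\ell^\nu/q=(q^*/q)^{1+\nu/2},\qquad \Lambda=\log(1/\delta).$$
Here $\ell$ is the spacing of the good sites. Suppose that $\delta$ is small, and build $\hat Y$ with $K=\Lambda$ and $L\in[\Lambda^2\ell,2\Lambda^2\ell]$.

Let $Q$ be the cell containing $s_0$. Let $T_0$ be the set of $i\ge1$ with $s_i\in Q$ and $|Z_i-\hat Y(s_i)|\le C_0b$. Let $T_1$ and $T_2$ be its odd and even members. Treating the observations in $T_j$ as exact, compute the zero-mean kriging predictor $\hat y_j$ at $s_0$ and its standard error $\hat\sigma_j$. Define
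$$V(s_0)=\exp\Big(-\min_{j=0,1,2}\frac{|Z_0-\hat y_j|}{a_j\hat\sigma_j}\Big)\,1_{\{|Z_0-\hat Y(s_0)|\le C_0b\}},$$
where $a_0=\sqrt{2\Lambda}+\Lambda^{1/4}$ and $a_1=a_2=\Lambda^{1/4}$. We accept $Z_0$ when $V(s_0)\ge e^{-1}$.

The two short windows protect a good observation when a bad neighbour has entered $T_0$. The score uses $q$ and the covariance of $\epsilon$. It uses neither $\beta$ nor the noise distributions.

## 3 Asymptotic properties of veracity scores

### 3.1 Model specification

The following conditions hold throughout.

* **(C.1)** $\lambda$ is a positive integer, $m\to\infty$, and the sites are uniform on $\mathcal D_n$. Also $q>0$ and $\limsup q<1$.
* **(C.2)** The function $x_0$ and its derivatives of every order are bounded on $\mathbb R^2$.
* **(C.3)** $\epsilon$ is a centred Gaussian field with covariance $\int e^{i\omega's}c_\epsilon^2(\alpha^2+|\omega|^2)^{-\nu-1}d\omega$, where $c_\epsilon,\alpha>0$.
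* **(C.4)** The $M_i$ and $A_i$ are copies of $M$ and $A$, which have means $1$ and $0$ and finite variances. The density $f_A$ of $A$ is positive, and $(\log f_A)''$ is bounded.
* **(C.5)** The field, sites, labels and noise variables are mutually independent.

Condition (C.1) covers both mixed-increasing and fixed domains, and (C.3) is the Matérn model. Condition (C.4) includes the Beta multiplicative and Gaussian additive noise simulated by Chakraborty and Lahiri (2019). Their theory takes the sites and labels to be deterministic, whereas ours are random.

### 3.2 Spatial framework and notation

Positive constants $c,C$ depend only on the model unless stated otherwise. We write $a_n\sim b_n$ when $a_n/b_n\to1$. Put $h=m^{-1/(2\nu+2)}$ and
$$\bar g=E\,g(Y_0\mid Y_0)=Ef_A\big((1-M)Y_0\big),$$
which does not depend on $n$.

Let $\sigma(s\mid F)$ be the conditional standard deviation of $\epsilon(s)$ given its values on $F$. For a planar Poisson process $\Xi_\rho$ of intensity $\rho$, define
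$$\kappa_\nu=c_\epsilon^{-1}\lim_{\rho\to\infty}\rho^{\nu/2}E\,\sigma(0\mid\Xi_\rho).$$
Lemma A.3 shows that this limit exists, lies in $(0,\infty)$, and depends only on $\nu$.

### 3.3 The smallest misclassification probability

We first bound the error of the benchmark.

**Proposition 3.1.** *Suppose that $L\le m^{-1/(2\nu+3)}$, $Kb^2\le q$ and $q^2mL^2\ge K^3(q+b)$. Then the cell $Q$ containing $s_0$ satisfies*
$$\mathbb P\Big(\sup_Q|\hat Y-Y|>C_0b\Big)\le C\big(e^{-cK^2}+e^{-m}\big).$$

**Theorem 3.1.** *If $q/q^*\to\infty$, then*
$$R_n\sim R_n^{\rm ref}\sim 2(1-q)\,\bar g\,c_\epsilon\kappa_\nu\,(qm)^{-\nu/2}\sqrt{(\nu+2)\log(q/q^*)}. \tag{3.1}$$
*The misclassification probability of the Kriging-VS is asymptotic to the same expression. In particular, $R_n/q\to0$.*

By exchangeability, the smallest expected number of mislabelled observations is $(n+1)R_n$. This gives the following.

**Corollary 3.1.** *For fixed $q\in(0,1)$, the expected number of mislabelled observations can be made to tend to zero if and only if $\lambda^2m^{1-\nu/2}\sqrt{\log m}\to0$. This requires $\nu>2$.*

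**Remark 3.1.** The noise enters (3.1) only through $\bar g$, the density of the error $Z-Y$ at zero. Its variance and skewness play no further role.

**Remark 3.2.** By Proposition 3.1 of Chakraborty and Lahiri (2019), their Median-VS with growing neighbourhoods is asymptotically a function of the residual from the trend. The good and bad distributions of that residual overlap by a fixed amount. The error in (3.1) vanishes because the Kriging-VS also uses the spatial dependence.

### 3.4 When good observations are scarce

The next result shows when unlabelled good observations cannot locate the field. Write $|\mathcal S|$ for Lebesgue measure, and put $\theta=\min(1,2/\nu)$.

**Proposition 3.2.** *For every $\eta>0$ there are $c_\eta,t_\eta>0$ such that the following holds for large $n$. Suppose that $q\le q^*$, $L\le h$, $1/L$ is an integer, and*
$$q^{1+\theta}mL^{2-\theta\nu}\le c_\eta.$$
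*Then every rule without reference data for which $|\mathcal S|\le t_\eta L^\nu$ has $\mathbb P(Y_0\in\mathcal S)\le4\eta$. If $\mathbb P(M=1)>0$, then $c_\eta$ can be taken independent of $\eta$.*

**Theorem 3.2.**

*(a) If $q/q^*\to0$, then $R_n\sim R_n^{\rm ref}\sim q$.*

*(b) If $q\asymp q^*$, then $0<\liminf R_n^{\rm ref}/q\le\limsup R_n^{\rm ref}/q<1$.*

*(c) If $\nu\ge2$ and $\mathbb P(M=1)>0$, there is $c>0$ such that $R_n\sim q$ whenever $q\le cq^*$.*

Thus $R_n/q\to0$ if and only if $q/q^*\to\infty$. Parts (b) and (c) show that the equivalence $R_n\sim R_n^{\rm ref}$ can fail at the threshold, for example under purely additive noise.

Now fix a coverage probability in $(0,1)$. Let $\mathrm{ME}_n$ be the infimum of the half-lengths of fixed-length prediction intervals for $Y_0$ with at least that coverage. Let $\mathrm{ME}_n^{\rm ref}$ be the same quantity when the labels are known.

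**Theorem 3.3.** *With constants depending on the coverage, $\mathrm{ME}_n^{\rm ref}\asymp\min(\ell,h)^\nu$. If $\nu<2$, then*
$$\mathrm{ME}_n\asymp\min\Big\{h^\nu,\ \max\big\{\ell^\nu,\,(q^2m)^{-\nu/(2-\nu)}\big\}\Big\}.$$
*If $\nu\ge2$, then $\mathrm{ME}_n\asymp\ell^\nu$ for $q\ge Cq^*$, and $\mathrm{ME}_n\asymp h^\nu$ for $q\le cq^*$.*

**Remark 3.3.** For $\nu\ge2$, changing $q$ by a constant factor moves the margin from $m^{-\nu/(2\nu+2)}$ to $m^{-\nu/(\nu+2)}$. For $\nu<2$ and $m^{-3\nu/(4\nu+4)}\ll q\ll q^*$, the good observations improve prediction although they cannot be identified.

## 4 Example: exponential covariance

The covariance $\sigma_\epsilon^2e^{-\alpha|s|}$ has $\nu=1/2$ and $c_\epsilon^2=\sigma_\epsilon^2\alpha/(2\pi)$. For fixed $q$, Theorem 3.1 gives
$$R_n\sim(1-q)\,\bar g\,\kappa_{1/2}\,\sigma_\epsilon\,(qm)^{-1/4}\sqrt{\alpha\log m/\pi}.$$
For $q=m^{-a}$ there are four regimes.

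| Range of $a$ | $\lim R_n/q$ | Order of $\mathrm{ME}_n$ | Order of $\mathrm{ME}_n^{\rm ref}$ |
|---|---|---|---|
| $0<a<1/5$ | 0 | $m^{-(1-a)/4}$ | $m^{-(1-a)/4}$ |
| $1/5<a<1/4$ | 1 | $m^{-(1-2a)/3}$ | $m^{-(1-a)/4}$ |
| $1/4\le a<1/3$ | 1 | $m^{-1/6}$ | $m^{-(1-a)/4}$ |
| $a\ge1/3$ | 1 | $m^{-1/6}$ | $m^{-1/6}$ |

## 5 Conclusion

Whenever the good observations can be identified, unlabelled neighbours are as useful for scoring as reference data, including the leading constant. The good observations may form a vanishing fraction of the sample.

Several questions remain. We have no closed form for $\kappa_\nu$, and we have not determined $R_n/q$ throughout the window $q\asymp q^*$. Adaptation to unknown $q$ and covariance parameters is not treated, nor is a nugget in the good observations. The results are asymptotic, and the tuning in Section 2 was chosen for the proofs.

## Appendix A: Proofs

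Let $\mathbb H$ be the reproducing kernel Hilbert space of $\epsilon$. Its squared norm is a constant multiple of $\int|\hat u|^2(\alpha^2+|\omega|^2)^{\nu+1}d\omega$. We use the standard identity
$$\sigma(s\mid F)=\max\{u(s):\|u\|_{\mathbb H}\le1,\ u|_F=0\}. \tag{A.1}$$
Fix a smooth function $\chi$ supported in the disc of radius $1/4$, with $0\le\chi\le1=\chi(0)$. We write KL for Kullback–Leibler divergence and $\phi$ for the standard normal density.

### A.1 Auxiliary lemmas

**Lemma A.1.** *The function $g$ is positive, bounded and Lipschitz in both arguments. Moreover, $\mathrm{KL}(g(\cdot\mid y)\,\|\,g(\cdot\mid y'))\le C(y-y')^2$.*

*Proof.* Write $f_A=e^{-\psi}$ with $|\psi''|\le C$. Then
$$1\ge f_A(x)\int e^{-\psi'(x)v-Cv^2/2}dv=cf_A(x)e^{\psi'(x)^2/(2C)},$$
so $f_A$ and $f_A'$ are bounded. Since $E\psi'(A)=0$, we have $E\{\psi(A+v)-\psi(A)\}\le Cv^2$. Now use $g(z\mid y)=Ef_A(z-My)$ and the convexity of KL. ∎

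Let $\Pi_Q$ be the $L^2(Q)$ projection onto $\mathcal P$. For an integer $k_0=k_0(\nu)$ chosen below, say that a set *fills* a square if it meets each of its $k_0^2$ equal subsquares.

**Lemma A.2.** *Let $Q$ be a square of side $r$.*

*(a) If $r\le3$, then $\mathbb P(\sup_Q|Y-\Pi_QY|>xr^\nu)\le Ce^{-cx^2}$.*

*(b) If $F$ fills $Q$, then $\sigma(s\mid F)\le Cr^\nu$ for $s\in Q$.*

*Proof.* (a) Put $k_1=\lfloor\nu\rfloor+1$ and $a=\min(1,\nu/2)$. The trend contributes $O(r^{k_1})$. After rescaling $Q$ to the unit square and dividing by $r^\nu$, the spectral density is at most $C|\omega|^{-2\nu-2}$.

On the unit square, $e^{i\omega's}$ minus its projection has $a$-Hölder norm at most $C\min(|\omega|^{k_1},|\omega|^a)$. The square of this bound is integrable against $|\omega|^{-2\nu-2}$. Dudley's entropy bound and the Borell–TIS inequality give (a).

(b) This is the norming-set argument (Wendland, 2005). For large $k_0$, we have $\sup_Q|P|\le2\max_{F\cap Q}|P|$ on $\mathcal P$. By duality, there are weights on $F\cap Q$ of total modulus at most $2$ that reproduce $P(s)$. The corresponding predictor has error at most $3\sup_Q|Y-\Pi_QY|$, so (a) applies. For $r>3$ the claim is trivial. ∎

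For a square of side $x\ell$ in $\mathcal D_n$, a union bound gives
$$\mathbb P(\text{the good sites do not fill it})\le Ce^{-cx^2}. \tag{A.2}$$
The same bound holds for the odd or even good sites, and for $\Xi_{qm}$ on any square of that size.

The next lemma is a version, for random sites, of the screening effect studied by Stein (2002).

**Lemma A.3.** *The constant $\kappa_\nu$ is well defined, positive and finite. Suppose that $\delta\to0$. Let $\Delta$ be the square of side $r=\Lambda\ell$ centred at $s_0$, and $F$ the set of good sites $s_i\in\Delta$, $i\ge1$.*

*(a) There is a function $u$ determined by $s_0$ and $F$, vanishing on $F$ and outside $\Delta$, with $\|u\|_{\mathbb H}=1$ and $u(s_0)=(1-o_p(1))\sigma(s_0\mid F)$.*

*(b) The pair $(\ell^{-\nu}\sigma(s_0\mid F),Y_0)$ converges in law to $(\zeta,Y_0)$, where $\zeta$ is independent of $Y_0$ and $E\zeta=c_\epsilon\kappa_\nu$.*

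*Proof.* By scaling, $\rho^{\nu/2}\sigma(0\mid\Xi_\rho)$ has the law of the kriging standard deviation from $\Xi_1$ under the spectral density $c_\epsilon^2(\alpha^2/\rho+|\omega|^2)^{-\nu-1}$. This is positive by (A.1) and increases with $\rho$. It is bounded in $L^2$ by Lemma A.2(b) and (A.2). It therefore converges in $L^1$ to a variable $\zeta$, and the law of $\zeta/c_\epsilon$ depends only on $\nu$.

(a) Let $u_0$ attain (A.1) at $s_0$, and put $v(x)=r^{-\nu}u_0(s_0+rx)$. Divide $\Delta$ into squares of side comparable to $\sqrt\Lambda\,\ell$. By (A.2), all of them are filled with probability tending to one. Since $|u_0|\le\sigma(\cdot\mid F)$,
$$e_n:=\sup_{[-1/2,1/2]^2}|v|=o_p(1).$$

In the new coordinates, the $\mathbb H$-norm becomes a fixed multiple $\|v\|_*$ of $\|w\hat v\|_2$, where $w(\omega)=(\alpha^2r^2+|\omega|^2)^{(\nu+1)/2}$. Thus $\|v\|_*=1$.

Choose a smooth $\varphi$ supported in the disc of radius $1/4$, with $0\le1-\hat\varphi\le\min(1,C|\omega|^{\nu+1})$. For example, take $1-\hat\varphi$ to be a high power of $1-\hat\psi^2$, where $\psi$ is an even smooth probability density with small support. For $\Omega\ge1$, put
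$$v_1=v*\Omega^2\varphi(\Omega\,\cdot),\qquad v_2=v-v_1.$$
Then
$$\|\chi v_1\|_*\le C_\Omega e_n,\qquad \|v_2\|_*\le1,\qquad \|(1+|\omega|)^\nu\hat v_2\|_2\le C/\Omega.$$

The mean value theorem gives
$$|w(\omega)-w(\omega')|\le C(1+|\omega-\omega'|)^{\nu+1}(1+|\omega'|)^\nu.$$
By Young's inequality, $w\cdot(\hat\chi*\hat v_2)$ and $\hat\chi*(w\hat v_2)$ therefore differ by at most $C/\Omega$ in $L^2$. Since $|\chi|\le1$, Plancherel's identity yields
$$\|\chi v\|_*\le1+C/\Omega+C_\Omega e_n.$$
As $\Omega$ is arbitrary, $\|\chi v\|_*\le1+o_p(1)$. Normalizing $\chi((\cdot-s_0)/r)u_0$ gives $u$.

(b) The proof of (a) also applies to $\Xi_{qm}$. With (A.1), it shows that
$$\sigma(s_0\mid\Xi_{qm}\cap\Delta)/\sigma(s_0\mid\Xi_{qm})\to1$$
in probability. We have $\Delta\subset\mathcal D_n$ with probability tending to one. On that event, given $s_0$ and $Y$, the laws of $F$ and $\Xi_{qm}\cap\Delta$ are within $\Lambda^4/n\to0$ in total variation. This proves (b). ∎

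**Lemma A.4.** *Condition on $s_0$, the labels of $1,\dots,n$, and the good sites. Let $u$ vanish at the good sites and outside a square of side $r$, with $\|u\|_{\mathbb H}\le1$ and $u(s_0)\ge0$. Write $Y=U+\xi u$, with $\xi$ standard normal and independent of $U$, and condition also on $U$.*

*(a) The laws of $(s_i,Z_i)_{i\ge1}$ at $\xi=x$ and $\xi=x'$ are within $C|x-x'|(r/h)^{\nu+1}$ in total variation.*

*(b) For $a>0$, the conditional error of every rule is at least*
$$(1-\tau)\int_{-a}^a\min\big\{q\phi(x),\ (1-q)\,\mathbb P(|\xi|\le a)\,g_*\,u(s_0)\big\}\,dx.$$
*Here $\tau=Ca(r/h)^{\nu+1}$, and $g_*$ is the minimum of $g(z\mid y)$ over $y,z$ within $au(s_0)$ of $U(s_0)$.*

*Proof.* The decomposition exists because $\|u\|_{\mathbb H}\le1$. Poincaré's inequality and interpolation give $\int u^2\le Cr^{2\nu+2}$. Only the bad observations depend on $\xi$. By Lemma A.1, the KL divergence is at most $Cm(x-x')^2r^{2\nu+2}$. Pinsker's inequality gives (a).

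Let $p(x,x')$ be the probability that $U(s_0)+xu(s_0)\in\mathcal S$ when $\xi=x'$. For $|x|,|x'|\le a$, part (a) gives $p(x,x')\ge p(x,x)-\tau$. Hence (2.1) is conditionally at least
$$\int_{-a}^a\Big[q\phi(x)\{1-p(x,x)\}+(1-q)\mathbb P(|\xi|\le a)g_*u(s_0)\{p(x,x)-\tau\}_+\Big]dx.$$
The two factors in braces sum to at least $1-\tau$. ∎

The last two lemmas serve Proposition 3.2. The first is an elementary relative of the inequalities of Samorodnitsky (2020).

**Lemma A.5.** *Let $\Psi\ge0$ be a function of finitely many independent variables $(Z_i)_{i\in I}$, and put $\Psi_S=E(\Psi\mid Z_i,\,i\in S)$. For $1\le p\le2$,*
$$E\Big(\sum_{S\subset I}q^{|S|}(1-q)^{|I|-|S|}\Psi_S\Big)^p\le\sum_{S\subset I}q^{p|S|}E\Psi_S^p.$$

*Proof.* For $a,x\ge0$, we have $(a+x)^p\le a^p+pa^{p-1}x+x^p$. Also $(1-q)^p+pq(1-q)^{p-1}\le1$. If $E_i$ integrates out $Z_i$, it follows that
$$E\{(1-q)E_i\Psi+q\Psi\}^p\le E(E_i\Psi)^p+q^pE\Psi^p.$$
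The operators $E_i$ commute, so we can apply this in each coordinate in turn. ∎

For a finite set $F$, let $d_1(s,F)\le d_2(s,F)$ be the two smallest of the numbers $L$, $L$ and $|s-y|$, $y\in F$. Both are 1-Lipschitz in $s$. For a union $B$ of unit squares, put
$$\Phi_B(F)=\int_Bd_2(s,F)^{-2}ds.$$
This is the feature size integral of mesh generation (Ruppert, 1995). Part (b) below is essentially due to Sheehy (2012), and part (a) refines the test-function argument of Pitt (1978).

**Lemma A.6.** *Let $L\le1$, $s\notin F$ and $d_i=d_i(s,F)$.*

*(a) If a Gaussian field $W$ has spectral density $c_\epsilon^2(L^{-2}+|\omega|^2)^{-\nu-1}$, then the conditional standard deviation of $W(s)$ given $W|_F$ is at least $cd_1d_2^{\nu-1}$.*

*(b) $0\le\Phi_B(F\cup\{s\})-\Phi_B(F)\le C+2\pi\log(d_2/d_1)$.*

*(c) With $F_j=F\cup\{y_1,\dots,y_j\}$,*
$$\int_{B^k}\prod_{j=1}^k\frac{dy_j}{d_1(y_j,F_{j-1})\,d_2(y_j,F_{j-1})}\le C^kk!\,e^{\Phi_B(F)}.$$

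*Proof.* (a) Let $e$ be the unit vector from $s$ towards a nearest point of $F$, arbitrary if $F$ is empty. The function
$$x\mapsto\chi((x-s)/d_2)\{1-(x-s)'e/d_1\}$$
equals $1$ at $s$ and vanishes on $F$. Since $d_2\le L$, scaling bounds its norm in the Hilbert space of $W$ by $Cd_2^{-\nu}d_2/d_1$. Apply (A.1) to $W$.

(b) Put $r=|x-s|$. Adding $s$ either leaves $d_2(x,F)$ unchanged or lowers it to $\max\{r,d_1(x,F)\}\ge\max(r,d_1/2)$. Also $d_2(x,F)\le r+d_2$. The increment is therefore at most
$$2\pi\int_0^\infty\big\{\max(r,d_1/2)^{-2}-(r+d_2)^{-2}\big\}r\,dr=3\pi+2\pi\log(2d_2/d_1).$$

(c) We first show that
$$\int_B(d_2/d_1)^{3/2}d_2^{-2}\,ds\le C\Phi_B(F). \tag{A.3}$$
The region $d_1\ge d_2/4$ contributes at most $8\Phi_B(F)$. Elsewhere, let $y\in F$ be the nearest point and put $r_y=d_2(y,F)$. Then $d_1<r_y/3$ and $d_2\ge4r_y/5$, so each $y$ contributes at most a constant.

The open discs with centres $y$ and radii $r_y/2$ are disjoint, and $d_2\le3r_y/2$ on them. If $y$ contributes at all, its disc meets $B$ in area at least $cr_y^2$. That disc thus accounts for at least $c$ in $\Phi_B(F)$. This proves (A.3).

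Now let $a_j$ be the value of $\log(d_2/d_1)$ at $(y_j,F_{j-1})$. By (b) and $x^k\le k!\,e^x$,
$$\prod_{j=1}^k\Phi_B(F_{j-1})\le k!\,(4\pi)^ke^{\Phi_B(F_k)/(4\pi)}\le C^kk!\,e^{\Phi_B(F)}\prod_je^{a_j/2}.$$
The integrand in (c) is therefore at most
$$C^kk!\,e^{\Phi_B(F)}\prod_j\frac{e^{3a_j/2}\,d_2(y_j,F_{j-1})^{-2}}{\Phi_B(F_{j-1})}.$$
Integrate out $y_k,\dots,y_1$ in that order, using (A.3). ∎

### A.2 Proofs of the main results

#### A.2.1 Proof of Proposition 3.1

We may assume that $K$ is large. Fix a unit square and condition on $Y$. Let $3Q_j$ be the concentric enlargement of $Q_j$, and put
$$\rho_j=b^{-1}\sup_{3Q_j}|Y-\Pi_{3Q_j}Y|.$$
Round the coefficients of $\Pi_{3Q_j}Y$ to multiples of $b/D$, obtaining $P_j^*$. Then $|P_j^*-Y|$ is at most $(\rho_j+1/2)b$ on $Q_j$, and at most $(\rho_j+C)b$ on $3Q_j$. By the Gaussian tail of $\sup|Y|$, every $P_j^*$ belongs to $\mathcal P_j$ outside an event of probability $Ce^{-m}$.

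Call $P$ *wrong* on $Q_j$ if $\sup_{Q_j}|P-Y|>C_0b$. Call an arc $I$ of the cycle *calm* if $\sum_{j\in I}\rho_j\le|I|/20$.

Fix a calm arc and wrong polynomials $(P_j)_{j\in I}$. The variable
$$X=\sum_{j\in I}\{S_j(P_j)-S_j(P_j^*)\}$$
is a sum of $n$ independent terms bounded by $2$. At least nine tenths of the cells of $I$ have $\rho_j\le1/2$. On each such cell, $|P_j^*-Y|\le b$ everywhere, while $|P_j-Y|\le b$ on at most a quarter of the area. The good observations therefore contribute at most
$$\big(-\tfrac9{10}\cdot\tfrac34+\tfrac2{10}\big)qmL^2|I|$$
to $EX$. Since $\int k=0$ and $g$ is Lipschitz, the bad observations contribute at most $Cb^2mL^2|I|$. The second moments of the terms sum to at most $C(q+b)mL^2|I|$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $tqmL^2\ge K^2$, we obtain
$$Ee^{tX}\le e^{-K^2|I|/3}. \tag{A.4}$$

Suppose that the calm arc $I$ is a maximal arc on which the $\hat P_j$ are wrong, and is not the whole cycle. Replace them by the $P_j^*$ on $I$. The two neighbouring polynomials are not wrong, and sup norms on adjacent cells are equivalent on $\mathcal P$. Hence the new penalties on the affected edges total at most $C\sum_I(1+\rho_j)\le C|I|$. Optimality implies
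$$tX-\sum_{j\in I}\gamma_j(\hat P_{j-1},\hat P_j)\ge-C|I|,$$
with $X$ evaluated at $(\hat P_j)$.

The polynomial preceding $I$ has at most $C$ possible values. Also $\sum_{P\in\mathcal P_j}e^{-\gamma_j(P',P)}\le C$ for every $P'$, because $\mathcal P_j$ lies in a $D$-dimensional lattice. Markov's inequality, (A.4) and a sum over paths now bound the probability of this event by $C^{|I|}e^{-K^2|I|/3}$. If $I$ is the whole cycle, there are $|\mathcal P_J|\le m^C\le C^J$ starting values, and the same bound holds.

Summing over arcs, the expected number of cells in calm maximal wrong arcs is at most $CJe^{-cK^2}$. The other maximal wrong arcs are disjoint, so their total length is at most $40\sum_j(\rho_j-1/40)_+$. By Lemma A.2(a), this also has mean at most $CJe^{-cK^2}$. Since $s_0$ is uniform and independent of $Y$ and $\hat Y$, the result follows. ∎

#### A.2.2 Proof of Theorem 3.1

The right side of (3.1) equals $2(1-q)\bar g\,(E\zeta)\,\ell^\nu\sqrt{2\Lambda}$. Note that $\Lambda\le C\log m$ and $\ell\le m^{-1/(\nu+2)}$ for large $n$.

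*Lower bound.* Apply Lemma A.4(b) with the function $u$ of Lemma A.3 and $a=(1-\eta)\sqrt{2\Lambda}$, where $\eta\in(0,1)$. The ratio $r/h$ is polynomially small in $m$, so $\tau\to0$. Also
$$g_*=g(Y_0\mid Y_0)+o_p(1),\qquad q\phi(a)/\ell^\nu\to\infty.$$
With probability tending to one, the minimum in that lemma is its second entry throughout $[-a,a]$. Lemma A.3 and Fatou's lemma give
$$\liminf\frac{R_n^{\rm ref}}{(1-q)\ell^\nu\sqrt{2\Lambda}}\ge2(1-\eta)\,\bar g\,E\zeta.$$
Let $\eta\downarrow0$.

*Upper bound.* For the Kriging-VS, $b\le C\Lambda^{1+2\nu}\delta q=o(q)$, so Proposition 3.1 applies. The event $\mathcal E=\{\sup_Q|\hat Y-Y|\le C_0b\}$ thus fails with probability $o(\delta)$.

Call a bad index $i\ge1$ an *impostor* if $s_i\in Q$ and $|Z_i-Y(s_i)|\le2C_0b$. Given $Y$ and $s_0$, the odd and even data are independent. Each half contains an impostor with conditional probability at most
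$$p_n=CmL^2b\le C\Lambda^{5+2\nu}\delta.$$
Let $G_0$ be the set of good indices $i\ge1$ with $s_i\in Q$, and $G_1,G_2$ its odd and even parts. On $\mathcal E$, the set $T_j$ consists of $G_j$ and possibly some impostors.

Given the sites and labels, the standardized error of zero-mean kriging from $G_j$ is normal with variance one and bounded mean. Indeed, the standardized error functional has norm one on $\mathbb H$, and the trend agrees on a unit square with a function of bounded $\mathbb H$-norm. The error therefore exceeds $a_0$ in modulus with probability at most $\delta$. It exceeds $a_1$ with probability at most $e^{-\sqrt\Lambda/3}$.

If there is no impostor, use the window based on $T_0$. If only one half contains impostors, use the window based on the other half. This gives
$$\mathbb P(Y_0\notin\mathcal S)\le o(\delta)+\delta+2p_ne^{-\sqrt\Lambda/3}+p_n^2=O(\delta).$$
So the first term of (2.1) is $O(q\delta)=O(\ell^\nu)$, which is negligible.

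For the second term, note that $|\mathcal S|\le2C_0b$ always. Failure of $\mathcal E$, or the presence of an impostor, contributes at most $Cb(\delta+p_n)=o(\ell^\nu)$. Otherwise $g(z\mid Y_0)\le g(Y_0\mid Y_0)+Cb$ on $\mathcal S$, and
$$|\mathcal S|\le2\sum_{j=0}^2a_j\tilde\sigma_j,\qquad \tilde\sigma_j=\min\big\{\sigma(s_0\mid s_i,\,i\in G_j),\ C_0b\big\}.$$

The variables $\tilde\sigma_j/\ell^\nu$ are bounded in $L^2$. To see this, apply Lemma A.2(b) and (A.2) to squares inside $Q$ that contain $s_0$. The cell $Q$ itself is unfilled with probability at most $Ce^{-c\Lambda^4}$, while $b/\ell^\nu$ is polynomial in $\Lambda$.

The terms $j=1,2$ are consequently $O(\Lambda^{1/4}\ell^\nu)$ in mean. With probability tending to one, $Q$ contains the square $\Delta$ of Lemma A.3. That lemma and uniform integrability give
$$\limsup\ell^{-\nu}E\{\tilde\sigma_0\,g(Y_0\mid Y_0)\}\le\bar g\,E\zeta.$$
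Since $a_0\sim\sqrt{2\Lambda}$, the upper bound matches the lower bound. ∎

#### A.2.3 Proof of Proposition 3.2

Put $p=1+\theta$ and $N=\lambda^2/L^2$. For large $n$ we can write $Y=U+W$ with independent Gaussian summands, where $W$ is centred and as in Lemma A.6(a). We have $EW(s)^2\le CL^{2\nu}$. The increments of $W$ have smaller variance than those of $\epsilon$. By Dudley's bound, $\sup|W|$ over a unit square therefore tends to zero in probability.

Let $B^*$ be the union of the unit squares on which $g(Y(s)\mid U(s))\ge c_1$ throughout. Since $g$ is positive and continuous, we can choose $c_1>0$ so that $\mathbb P(s_0\notin B^*)\le\eta$ for large $n$. If $\mathbb P(M=1)>0$, one value of $c_1$ serves for all $\eta$, because $g(y\mid u)\ge\mathbb P(M=1)f_A(y-u)$.

*Step 1: test points.* Cut $\mathcal D_n$ into $N$ cells of side $L$, and draw an independent uniform point $s_Q$ in each. Let $H_Q$ indicate that $Y(s_Q)$ lies in the set $\mathcal S$ computed at $s_Q$.

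For a fixed union $B$ of unit squares, let $F_B$ consist of the good sites outside $B$ and the points $s_Q$, $Q\subset B$. We claim that
$$E\Phi_B(F_B)\le CN. \tag{A.5}$$

First omit the test points. Then $\mathbb P(d_2\le r)\le(\pi qmr^2)^2$ for $r<L$. At a point of $B$ at distance $x$ from the boundary of its unit square, it follows that
$$Ed_2^{-2}\le L^{-2}+\min(x^{-2},2\pi qm).$$
The integral of this over $B$ is at most $N+C\lambda^2\sqrt{qm}$. This is $O(N)$, since $\sqrt{q^*m}\le h^{-2}\le L^{-2}$.

By Lemma A.6(b), each test point adds at most $C+2\pi\log\{L/\mathrm{dist}(s_Q,\partial Q)\}$, which has bounded mean. This proves (A.5).

Define
$$\mathcal E_B=\Big\{\sum_{Q\subset B}H_Q\ge\eta N,\quad\Phi_B(F_B)\le C_1N\Big\}.$$
The set $B^*$ is independent of the sites, labels and test points. For $C_1=C_1(\eta)$ large, Markov's inequality gives
$$\mathbb P(Y_0\in\mathcal S)=N^{-1}E\sum_QH_Q\le3\eta+\mathbb P(\mathcal E_{B^*}). \tag{A.6}$$

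*Step 2: two comparison laws.* Under $\mathbb P_1$, generate every bad observation from $g_i=g(\cdot\mid U(s_i))$. Lemma A.1 and $L\le h$ give
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_1)\le CnL^{2\nu}\le CN. \tag{A.7}$$

Under $\mathbb P_B$, also generate the good observations in $B$ from $g_i$. The data then involve $W$ only at sites outside $B$. Condition on $U$, the data and the labels, and reveal the pairs $(s_Q,Y(s_Q))$, $Q\subset B$, one at a time.

By Lemma A.6(a), each new value has conditional standard deviation at least $cL^\nu\{\mathrm{dist}(s_Q,\partial Q)/L\}^{\nu+1}$. Averaging over $s_Q$, the conditional probability of $H_Q=1$ is at most a deterministic $\varpi(t_\eta)$, where $\varpi(t)\to0$ as $t\to0$. Hence
$$\mathbb P_B(\mathcal E_B)\le2^N\varpi(t_\eta)^{\eta N}. \tag{A.8}$$

*Step 3: a fractional moment.* Let $\mathcal F$ be generated by $U$, all sites and test points, the labels and observations outside $B$, and $Y|_{F_B}$. It has the same law under $\mathbb P_1$ and $\mathbb P_B$. Condition on $\mathcal F$, and put $I=\{i\ge1:s_i\in B\}$.

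For $S\subset I$, let $f_S$ be the sub-probability density of $(Y(s_i))_{i\in S}$ on the event $\{B^*=B\}$. Put $\Psi_S=f_S/\prod_{i\in S}g_i$. Under $\mathbb P_B$, these are the conditional expectations of $\Psi_I$ appearing in Lemma A.5. The law of $(Z_i)_{i\in I}$ under $\mathbb P_1$, restricted to $\{B^*=B\}$, has density
$$\mathcal L=\sum_{S\subset I}q^{|S|}(1-q)^{|I|-|S|}\Psi_S$$
with respect to its law under $\mathbb P_B$.

Let $\sigma_1,\dots,\sigma_{|S|}$ be the successive conditional standard deviations of $W$ at the sites of $S$, starting from $W|_{F_B}$. Then $f_S\le\prod_j\sigma_j^{-1}$. Also $f_S$ vanishes unless $g_i\ge c_1$ for all $i\in S$. Since $\Psi_S$ has mean at most one,
$$E_B(\Psi_S^p\mid\mathcal F)\le\prod_j(c_1\sigma_j)^{-\theta}.$$
As $\theta\le1$ and $\theta\nu\le2$, Lemma A.6(a) gives
$$\sigma_j^{-\theta}\le CL^{2-\theta\nu}/(d_1d_2).$$

Now condition only on the test points and on the indices and positions of the good sites outside $B$. The other sites are independent, with density at most $2/\lambda^2$ on $B$, because $q\le1/2$ for large $n$. Lemmas A.5 and A.6(c) yield
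$$E_B(\mathcal L^p\mid F_B)\le e^{\Phi_B(F_B)}\sum_{k\ge0}\big(Cc_1^{-\theta}q^pmL^{2-\theta\nu}\big)^k\le2e^{\Phi_B(F_B)},$$
provided that $c_\eta$ is small in terms of $c_1$.

*Step 4: conclusion.* The event $\mathcal E_B$ is determined by $\mathcal F$ and $(Z_i)_{i\in I}$. Apply Hölder's inequality and (A.8), and sum over the $2^{\lambda^2}\le2^N$ choices of $B$:
$$\mathbb P_1(\mathcal E_{B^*})\le2^N\big(2e^{C_1N}\big)^{1/p}\big(2^N\varpi(t_\eta)^{\eta N}\big)^{\theta/p}\le e^{-\Gamma N}.$$
Here $\Gamma$ can be made arbitrarily large by decreasing $t_\eta$.

For any event $\mathcal E$, data processing gives
$$\mathbb P(\mathcal E)\log\{1/\mathbb P_1(\mathcal E)\}\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_1)+\log2.$$
By (A.7), $\mathbb P(\mathcal E_{B^*})\le C/\Gamma\le\eta$ for large $\Gamma$. Substitute this in (A.6). ∎

#### A.2.4 Proof of Theorem 3.2

For $r\le1$, let $u_r=cr^\nu\chi((\cdot-s_0)/r)$, with $c$ small enough that $\|u_r\|_{\mathbb H}\le1$. It vanishes at all good sites with probability at least $1-\pi r^2/(16\ell^2)$.

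(a) Choose $r$ with $q\ll r^\nu\ll\min(\ell,h)^\nu$. This is possible because $\delta\to\infty$ and $q^*\ll h^\nu$. For each fixed $a$, Lemma A.4(b) applied to $u_r$ gives $\liminf R_n^{\rm ref}/q\ge\int_{-a}^a\phi$. Let $a\to\infty$.

(b) Here $\ell^\nu\asymp q$. Taking $r=\ell$ and $a=1$ in the same lemma gives the lower bound.

For the upper bound, fix a small $x>0$. The square of side $x\ell$ centred at $s_0$ is filled by good sites with probability bounded away from zero. On that event, accept values within one conditional standard deviation of the conditional mean of $Y_0$ given the good observations. Otherwise reject everything. On that event, Lemma A.2(b) bounds the conditional error by
$$q\,\mathbb P(|\xi|>1)+C(x\ell)^\nu\le q/2.$$
Off that event, the conditional error is $q$.

(c) Fix $y_0$, and let $g_0$ be the minimum of $g$ on $[-y_0,y_0]^2$. For any rule, put $\mathcal S'=\mathcal S\cap[-y_0,y_0]$ and $w=q/\{(1-q)g_0\}$. If $|Y_0|\le y_0$ and $|\mathcal S'|>w$, the second term of (2.1) is conditionally at least $q$. Hence (2.1) is at least
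$$q\big\{\mathbb P(|Y_0|\le y_0)-\mathbb P(Y_0\in\mathcal S',\ |\mathcal S'|\le w)\big\}.$$

For $\nu\ge2$, the displayed condition of Proposition 3.2 reads $(q/q^*)^{1+2/\nu}\le c_\eta$, and here $c_\eta$ does not depend on $\eta$. Take $L\asymp h$. Since $w=o(h^\nu)$, the last probability tends to zero uniformly over rules. Let $y_0\to\infty$. ∎

#### A.2.5 Proof of Theorem 3.3

*Lower bounds.* Use $u_r$ from the previous proof, with $r=x\min(\ell,h)$. By Lemma A.4(a), generating the data with $\xi=0$ changes their joint law with $(U,\xi)$ by at most $Cx^{\nu+1}$ in total variation. Even with known labels, an interval of half-length $w$ therefore has coverage at most
$$C(x^2+x^{\nu+1}+w/r^\nu).$$
Taking $x$ small gives $\mathrm{ME}_n\ge\mathrm{ME}_n^{\rm ref}\ge c\min(\ell,h)^\nu$.

This covers $q\ge q^*$, since then $\ell\le h$ and, for $\nu<2$, also $(q^2m)^{-1/(2-\nu)}\le\ell$. For the remaining cases, apply Proposition 3.2. If $\nu<2$, take $L$ to be a small multiple of $\min\{h,(q^2m)^{-1/(2-\nu)}\}$. If $\nu\ge2$ and $q\le cq^*$, take $L\asymp h$.

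*Upper bounds.* When $\ell\le h$ and the labels are known, kriging from the good sites has error $O_p(\ell^\nu)$, by Lemma A.2(b) and (A.2).

Next let $Q$ be the square of side $h$ centred at $s_0$. Write $(\Pi_Qf)(s_0)=\int w_Qf$, where $|w_Q|\le Ch^{-2}1_Q$. When $Q\subset\mathcal D_n$, the predictor $m^{-1}\sum_{i\ge1}w_Q(s_i)Z_i$ has conditional mean $(\Pi_QY)(s_0)$ given $Y$. Its expected conditional variance is $O(m^{-1}h^{-2})=O(h^{2\nu})$. By Lemma A.2(a), its error is $O_p(h^\nu)$.

Finally, apply Proposition 3.1 with a large fixed $K$ and a large constant $C_K$. If $\nu<2$, we need only consider the case
$$L_0:=\max\{\ell,(q^2m)^{-1/(2-\nu)}\}\le h.$$
Take $L\sim C_KL_0$. Then $q^2mL^2\ge K^3(q+b)$. Also $q\ge h^{3\nu/2}$, so $Kb^2=o(q)$.

If $\nu\ge2$, take $L\sim C_K\ell$. For $q\ge Cq^*$ with $C$ large, we have $b\le q$, and the conditions again hold. In both cases, the interval $\hat Y(s_0)\pm C_0b$ has the required coverage and length. ∎

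## References

Aamari, E. and Levrard, C. (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.* 59.

Arias-Castro, E., Donoho, D. L. and Huo, X. (2006). Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.* 34, 326–349.

Chakraborty, A. and Lahiri, S. N. (2019). On statistical properties of a veracity scoring method for spatial data. arXiv:1906.08843.

Chakraborty, A., Lahiri, S. N. and Wilson, A. (2020). A statistical analysis of noisy crowdsourced weather data. *Ann. Appl. Stat.* 14. arXiv:1902.06183.

Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 941–963.

Lussana, C., Uboldi, F. and Salvati, M. R. (2010). A spatial consistency test for surface observations from mesoscale meteorological networks. *Q. J. R. Meteorol. Soc.* 136.

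Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.

Ruppert, J. (1995). A Delaunay refinement algorithm for quality 2-dimensional mesh generation. *J. Algorithms* 18.

Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions. *IEEE Trans. Inform. Theory* 66.

Sheehy, D. R. (2012). New bounds on the size of optimal meshes. *Comput. Graph. Forum* 31, 1627–1635.

Stein, M. L. (2002). The screening effect in kriging. *Ann. Statist.* 30.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge University Press.
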